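# CONCAVE MINIMIZATION FASTER THAN VERTEX ENUMERATION

Claude

*Autonomous unpublished manuscript*

### (polynomial objectives, polynomially bounded integer data, fixed dimension at least six)

## 1. INTRODUCTION

A concave function attains its minimum over a polytope at a vertex, but no local test recognizes that vertex. Many exact methods therefore keep lists of vertices. In the outer approximation scheme of Tuy [15], as in the earlier method of Falk and Hoffman [7], the whole vertex set of an enclosing polytope is updated after each cut. Tuy singled out the growth of this set as the weak point of the approach, and proposed to combine outer approximation with subdivision of the space. This leaves a basic question: is the cost of listing the vertices inherent in the problem?

We study this question in a fixed dimension $n$, for the problem

(P) Minimize $f(x)$, subject to $x\in D=\{x\in R^n: g_i(x)\ge0,\ i=1,\dots,m\}$,

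where $f$ is a polynomial, concave on $R^n$, and the $g_i$ are affine. The relaxed problems of [15] have this form when the objective is a polynomial.

The set $D$ may have $\Theta(m^{\lfloor n/2\rfloor})$ vertices, and for $n\ge4$ they can be listed within this time (Chazelle [3]). We know of no published exact method with a smaller exponent, even for $f(x)=-\|x\|^2$.

There are also several negative results. Norm maximization is W[1]-hard with respect to the dimension [10]. In odd dimensions, Erickson [6] proved that $\Omega(m^{\lfloor n/2\rfloor})$ orientation tests are needed merely to count the facets of a convex hull, when no other tests are allowed. The recent near-linear algorithm for spanning trees in $R^3$ [17] overcomes a related barrier, but it concerns given points, whereas the candidates in (P) are implicit.

Our aim is to show that subdivision combined with outer approximation does beat vertex enumeration, in odd as well as even dimensions.

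**THEOREM 1.1.** *Fix integers $n\ge6$ and $C\ge1$. There exist $\delta=\delta(n,C)>0$ and a deterministic algorithm which solves (P) exactly in*
$$O\big(m^{\lfloor n/2\rfloor-\delta}\big)$$
*bit operations, whenever $D$ is nonempty and bounded, $f$ has degree at most $C$, and all coefficients of $f$ and of the $g_i$ are integers of absolute value at most $m^C$.*

For large $C$ this class contains duals of cyclic polytopes, which have the maximal number of vertices. The bound on the coefficients is used in an essential way. The constant $\delta$ comes from a compactness argument, and we give no estimate for it.

The idea is as follows. We cover $D$ by small cells, each met by few constraint hyperplanes. We then show that in almost every cell these constraints fall into two groups, and that few distinct groups occur in all. Each group is processed once, and the result serves many cells.

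The cells combine shallow cuttings [5], [11] with nets of Macbeath regions [1], [16]. The existence of the two groups is proved with Hrushovski's coarse dimension [8], as used in incidence geometry by Bays and Breuillard [2], and with a differentiation argument in the manner of Kirchheim [9].

The paper has 8 sections. Section 2 constructs the cells. Section 3 states the splitting theorem and the algorithm, and Section 4 bounds the running time. The splitting theorem is proved in Sections 5–7. Section 8 treats unbounded constraint sets and an application.

## 2. THE HIERARCHY OF CELLS

By adding a variable confined to $[0,1]$ if necessary, we may assume
$$n=2k+1,\qquad k\ge3 .$$
We also assume that $m$ is large and that no $g_i$ is constant. The symbol $\tilde O$ hides powers of $\log m$. Recall that a polytope in $R^n$ with $r$ facets has $O(r^k)$ faces and a triangulation with $O(r^k)$ simplices. A simple polytope with $v$ vertices has a pulling triangulation with $O(v)$ simplices.

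Put $h_i=g_i+\mu$ with $\mu=m^{-C_1}$, and let $H$ be the family of these relaxed constraints. For $Z\subset H$ let $D(Z)=\{x:h(x)\ge0\ \forall h\in Z\}$.

**LEMMA 2.1.** *If $C_1$ is a large enough constant, then any $y\in D(H)$ with $f(y)\le\min_Df$, given with $O(\log m)$ bits, yields an optimal solution of (P) in time $\tilde O(m)$.*

*Proof.* By concavity we can move from $y$ to a vertex of $D(H)$ without increasing $f$. Setting $\mu=0$ in $n$ equations defining this vertex gives a point $v$ with $g_i(v)\ge-\mu m^{O(1)}$ and $f(v)\le\min_Df+\mu m^{O(1)}$. The numbers $g_i(v)$, $f(v)$ and $\min_Df$ have denominators $m^{O(1)}$. Hence $v$ is feasible and optimal. □

Let $Q$ be a polytope defined by inequalities $g\ge0$. For $z\in\operatorname{int}Q$ put
$$B(z,r)=\{y:|g(y)-g(z)|\le r\,g(z)\ \text{for all these } g\}.$$
This is a ball for a norm depending on $z$. The norms at $z$ and at any point of $B(z,1/2)$ agree within a factor 2. Keeping only $n$ of the functions $g/g(z)$, whose linear parts have the largest determinant, we get by Cramer's rule a parallelepiped $\Pi(z,r)$ with
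$$B(z,r)\subset\Pi(z,r)\subset B(z,nr).$$
Put $\varepsilon_0=1/(128n^2)$.

**LEMMA 2.2.** *Let $\Sigma\subset Q$ be a simplex of any dimension, and let $\operatorname{diam}Q/w\le m^{O(1)}$. One can construct $\tilde O(1)$ points $z$, at distance at least $w/2$ from $\partial Q$, such that the balls $B(z,\varepsilon_0)$ cover all points of $\Sigma$ at distance at least $w$ from $\partial Q$.*

*Proof.* Write such a point as a convex combination $y=\sum a_iv_i$ of the vertices of $\Sigma$. Let $\varepsilon'$ be a small constant. Replace each $a_i<\varepsilon'w/\operatorname{diam}Q$ by 0, round the others with relative error $\varepsilon'$, and rescale to sum 1. Only $\tilde O(1)$ points $z$ can result. Since $0\le g(v_i)\le2g(y)\operatorname{diam}Q/w$, we have $g(z)/g(y)=1+O(\varepsilon')$ for every constraint $g$ of $Q$. □

A *cell* is a parallelepiped $E$, and $aE$ is its dilate about its centre. The *list* of $E$ is
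$$H(E)=\{h\in H:\ h\le0\text{ somewhere on }E\}.$$
Fix an integer $L$, and put $\rho=m^{1/L}$, $m_j=m\rho^{-j}$.

**LEMMA 2.3.** *There is a tree of cells, with levels $0,\dots,L$ and coordinates of $O(\log m)$ bits, such that:*

*(i) at each level the sets $\frac12E$ cover $D$, and every cell meets $D(H)$;*

*(ii) if $E'$ has level $j$ and parent $E$, then $8nE'\subset E$, $E'\subset\frac34E$ and $|H(8nE')|\le m_j$;*

*(iii) a cell of level $j$ has $\tilde O(\rho^k)$ children, computable with their lists in time $\tilde O(m_j\rho^{O(1)})$;*

*(iv) every line meets $\tilde O(1)$ cells;*

*(v) every cell has diameter at most $m^{O(1)}$ and contains a ball of radius $m^{-O(1)}$.*

*For $m\ge m_0(L)$, the exponents $O(1)$ do not depend on $L$.*

*Proof.* The root is a large cube. Let $E$ have level $j$. By [12] we can find, in time $\tilde O(m_j\rho^{O(1)})$, a set $Z\subset H(E)$ of size $O(\rho\log\rho)$ with this property: wherever all members of $Z$ are positive, at most $2^{-n}m_{j+1}$ members of $H(E)$ are nonpositive.

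Form the outer approximation $Q=E\cap D(Z)$. The set $D\cap\frac12E$ has distance at least $w$ from $\partial Q$, where $w$ is the smaller of $\mu m^{-O(1)}$ and half the inradius of $E$. Triangulate $Q$ and apply Lemma 2.2 to each simplex. From the points obtained, keep a maximal subset in which no point lies in the $\varepsilon_0$-ball of another. The balls $B(z,4\varepsilon_0)$ about these points cover $D\cap\frac12E$. The children of $E$ are those $\Pi(z,8\varepsilon_0)$ which meet both $\frac12E$ and $D(H)$. This is tested by linear programming in linear time [13].

For a child $E'$ we have $8nE'\subset B(z,1/2)\subset\operatorname{int}Q$. Applying the property of $Z$ at the $2^n$ vertices of $8nE'$ bounds its list. Since $E'$ meets $\frac12E$ and $8nE'\subset E$, also $E'\subset\frac34E$. This proves (i)–(iii). The lower bound on the inradius loses only a constant factor at each level, which gives (v).

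For (iv), apply Lemma 2.2, with $w/4$, to the segment in which a line meets $Q$. The centres of the children met by the line then lie in $\tilde O(1)$ balls $B(z_0,1/2)$. By separation and volume, each ball contains $O(1)$ centres. The number of levels is constant, so (iv) follows. □

Two constraints have the same *pattern* for a family of cells if they belong to the same lists of these cells. A pattern is determined by the signs of the constraint at the vertices. Thus $u$ cells give $O(u^{n+1})$ patterns.

## 3. THE SPLITTING THEOREM AND THE ALGORITHM

Let $c>0$. A $k$-tuple of constraints is *frequent* at level $j$ if it is contained in the lists of at least $m^c$ cells of that level.

Let $E$ have level $j$. Choose an ancestor $A$ of $E$, a $(k-1)$-tuple $S$ from $H(E)$ and an integer $u$. Let $X$ consist of the $h\in H(E)$ such that $(S,h)$ is contained in the lists of at least $u$ descendants of $A$ of level $j$, and let $Y=H(E)\setminus X$. These partitions $(X,Y)$, together with $(H(E),\varnothing)$, are the *test partitions* of $E$.

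We say that $E$ is *split* if, for some test partition, at most $m^{-c}m_j^k$ tuples of $X^k\cup Y^k$ fail to be frequent.

Let $M=M(n)$ be a large integer, let $L$ be a multiple of $M$, and put $j_0=L/M$. The notions just defined depend only on patterns and on the number of constraints with each pattern. Hence all cells of level at most $j_0$ can be tested in time $m\rho^{O(j_0)}$. We choose $M$ so that this is $O(m^2)$, so that $m_{j_0}\ge m^{3/4}$, and so that these cells give at most $m^{1/4}$ patterns.

**THEOREM 3.1.** *There are $c\in(0,1/4]$ and $L_0$, depending only on $n$ and $C$, with the following property. If $L\ge L_0$ and $m\ge m_0(L)$, then all but at most $m^{-c}\rho^{kj_0}$ cells of level $j_0$ are split or have a split ancestor.*

The proof is postponed to Sections 5–7.

To deal with degeneracy, let $D^*(Z)$ be obtained from $D(Z)$ by replacing $h_i\ge0$ with $h_i\ge\zeta^i$, where $\zeta>0$ is sufficiently small. For every cell $E$, the polytope $E\cap D^*(Z)$ is simple or empty. Denote its number of vertices by $v(E,Z)$.

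Let $M'\ge4$ be another divisor of $L$, and put $t=m^{1/M'}$. The cells of the level $j_1$ for which $m_{j_1}=t$ are called *leaves*.

**ALGORITHM**

a) Construct the cells down to level $j_1$.

b) On each branch find the first split cell of level at most $j_0$, with its partition $(X,Y)$. For each leaf $F$ below it put $X_F=X\cap H(F)$ and $Y_F=Y\cap H(F)$. For the remaining leaves put $X_F=\varnothing$, $Y_F=H(F)$. By sorting, find the family $\mathcal F$ of distinct sets among the $X_F$ and $Y_F$.

c) For each $Z\in\mathcal F$ build two tables. Given a cell $F$, the first returns $O(v(F,Z))$ simplices which lie in $F\cap D(Z)$ and cover $D\cap\frac12F$. Given a simplex $\Sigma$, the second returns a minimizer of $f$ on $\Sigma\cap D(Z)$, or reports that this set is empty.

d) For each leaf $F$, obtain simplices from the first table of $Y_F$ and submit them to the second table of $X_F$.

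e) Apply Lemma 2.1 to the best point found. □

Every point found lies in $D(H)$, and the sets searched cover $D$. So the algorithm is correct.

The tables use the following result of Chazelle and Sharir [4]. Given $r$ rational polynomials of bounded degree in a bounded number of variables, one can construct in polynomial time a decomposition of the space into sets on which all their signs are constant. Each set comes with a sample point, and the set containing a given point is found in $O(\log r)$ operations.

The combinatorial structure of $F\cap D^*(Z)$ is determined by the signs of $t^{O(1)}$ such polynomials in the coordinates of $F$. For each set of the decomposition we store a pulling triangulation, naming each vertex by its binding constraints. A query evaluates it at $\zeta=0$ and drops the degenerate simplices. The others still cover $D\cap\frac12F$, which lies in the interior of the union.

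Similarly, the constraints defining the best vertex of $\Sigma\cap D(Z)$ are determined by $t^{O(1)}$ signs. Thus a table costs $\tilde O(t^{O(1)})$ to build, and a query costs $\tilde O(1)$ per item returned.

## 4. THE RUNNING TIME

Let $\phi(E,Z)$ be the number of $k$-subsets of $Z$ that are simultaneously binding at some point of $E\cap D^*(Z)$. Clearly $\phi(E,Z)=O(v(E,Z))$.

**LEMMA 4.1.** *(a) $v(E,Z)=O(1+|Z|^{k-1}+\phi(E,Z))$.*

*(b) For any $u$ distinct cells $E$ of the tree, $\sum_E v(E,Z)=\tilde O\big(u(1+|Z|^{k-1})+|Z|^k\big)$.*

*Proof.* (a) We use Seidel's argument [14]. For a generic linear function, each vertex has $k+1$ ascending or $k+1$ descending edges. So it is the lowest or the highest vertex of a face defined by $k$ constraints. Only $O(1+|Z|^{k-1})$ such faces involve a facet of $E$.

(b) A vertex lying on two facets of $E$ belongs to a section of dimension $2k-1$. There are $O(1+|Z|^{k-1})$ of these in each cell. Every other vertex is an endpoint of $e\cap E$ for an edge $e$ of $D^*(Z)$. There are $O(|Z|^k)$ edges, and each meets $\tilde O(1)$ cells. □

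**LEMMA 4.2.** *$|\mathcal F|=\tilde O(m^{k-c}t^{O(1)})$, where the exponent of $t$ depends only on $n$.*

*Proof.* By Theorem 3.1, only $\tilde O(m^{k-c})$ leaves lie below none of the split cells chosen in step b). Consider now a chosen cell $E$ and one of its two parts, say $X$. Select each constraint independently with probability $1/t$, and write $Z'$ for the selected part of any set $Z$.

*First step.* We claim that the leaves $F$ below $E$ give at most $\tilde O(t^{O(1)})\,\mathbf E\,v(E,X')$ distinct sets $X\cap H(F)$.

Apply Lemma 2.2 to a triangulation of $Q=E\cap D^*(X')$, with $w$ the radius in Lemma 2.3 (v). This gives $\tilde O(v(E,X'))$ parallelepipeds $\Pi(z,1/2n)\subset\operatorname{int}Q$. By a union bound over the arrangement of $X$, with probability at least $7/8$ each of their lists contains $O(t\log m)$ members of $X$. In that case the cells inside one such parallelepiped give $\tilde O(t^{O(1)})$ distinct sets.

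For a given leaf $F$, with probability at least $1/4$ no member of $H(8nF)$ is selected. Then $8nF\subset Q$, so $F\subset B(y,1/8n)$ for its centre $y$. Hence $F$ lies in one of the $\Pi(z,1/2n)$. Each distinct set is therefore counted with probability at least $1/8$, which proves the claim.

*Second step.* Fix a level $j\le j_0$, and sum $\mathbf E\,v(E,X')$ over the chosen cells of that level and their parts. We use Lemma 4.1 (a). The terms $1+|X'|^{k-1}$ contribute $\tilde O(m^k/m_j)$. The tuples which are not frequent contribute $\tilde O(m^{k-c})$.

To count the frequent tuples, divide each pattern class (for the cells of level at most $j_0$) into blocks of size $s=\lfloor m^{1/2}\rfloor$ and at most one smaller block. A list of level $j$ is a union of $O(m_j/s)$ blocks, and each of its two parts is a union of blocks. Call a $k$-tuple of blocks a *box*. There are $\tilde O((m/s)^k)$ pairs formed by a cell of level $j$ and a box in its list. Hence there are $\tilde O(m^{-c}(m/s)^k)$ boxes consisting of frequent tuples.

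Let $Z\subset X$ be the union of the blocks of such a box. A tuple of this box which is counted in $\phi(E,X')$ is also counted in $\phi(E,Z')$. Since $|Z|\le ks$, Lemma 4.1 (b) bounds the total by
$$\tilde O\big((m/s)^ks^{k-1}+m^{-c}(m/s)^ks^k\big)=\tilde O(m^{k-c}).\qquad\square$$

*Proof of Theorem 1.1.* Choose $M'$ so large that $|\mathcal F|t^k$ and the cost of step c) are $\tilde O(m^{k-c/2})$. Then choose $L\ge L_0$, divisible by $M$ and $M'$, so large that the factor $\rho^{O(1)}$ in Lemma 2.3 (iii) is at most $t$.

There are $\tilde O((m/t)^k)$ leaves. Steps a) and b) cost $\tilde O((m/t)^kt^2+m^2)$. Applying Lemma 4.1 (b) to each $Z\in\mathcal F$, we see that step d) costs $\tilde O((m/t)^kt^{k-1}+|\mathcal F|t^k)$. Since $k\ge3$, the total is $\tilde O(m^k/t+m^{k-c/2})$. □

## 5. PASSING TO A LIMIT

From now on we suppose that Theorem 3.1 is false. In this section we construct a limiting counterexample in which the cells shrink at constant rates.

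For a linear form $g$, let $\|g\|_E$ be its Euclidean norm in coordinates in which $E=[-1,1]^n$. For an affine $h$, with linear part $\nabla h$, put $\|h\|_E=\|\nabla h\|_E$. These norms decrease along each branch. Moreover,
$$h\in H(E),\ y\in E\ \Rightarrow\ h(y)\le2\sqrt n\,\|h\|_E;\qquad h\notin H(E),\ y\in\tfrac34E\ \Rightarrow\ h(y)\ge\tfrac14\|h\|_E. \tag{1}$$

**LEMMA 5.1.** *For $A,\eta>0$ there is a finite family of intervals $J\subset[0,1]$, of length at most $\eta$, with the following property. Let $\Lambda_1,\dots,\Lambda_n$ be nonnegative, increasing, subadditive functions of intervals, whose sums over any partition of $[0,1]$ are at most $A$. Then for some $J$ of the family and some $b_p\in[0,2nA]$,*
$$\big|\Lambda_p(J')-b_p|J'|\big|\le\eta|J|\qquad(J'\subset J,\ p=1,\dots,n).$$

*Proof.* First fix one system of functions. Let $\Lambda_p^+(J)$ be the supremum of the sums of $\Lambda_p$ over partitions of $J$. Then $\Lambda_p^+$ is additive, while $\Lambda_p^+-\Lambda_p$ is nonnegative and superadditive.

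Take a partition on which this defect has very small sum, and cut $[0,1]$ into $r$ equal intervals $J$. For large $r$, at least nine tenths of them have all defects below $\eta|J|/6$. The functions $\Lambda_p^+([0,s])$ are differentiable almost everywhere, and the sum of their derivatives is at most $2nA$ on a set of measure at least $1/2$. So for large $r$, a third of the intervals satisfy the required inequality for the $\Lambda_p^+$, with $\eta/6$. Thus some $J$ works with $\eta/3$.

If no finite family sufficed, take a pointwise ultralimit of systems which fail for larger and larger ranges of $r$. An interval that works for the limit works for almost all these systems, because by monotonicity only finitely many $J'$ need be checked. This is a contradiction. □

Fix a small $\eta$. Call a branch from the root to level $j_0$ *bad* if it contains no split cell. For a bad branch define
$$\Lambda_p([s,s'])=\log_m\max\frac{\|g_1\wedge\dots\wedge g_p\|_E}{\|g_1\wedge\dots\wedge g_p\|_{E'}},$$
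where $E,E'$ are its cells of levels $\lfloor sj_0\rfloor,\lfloor s'j_0\rfloor$, and the maximum is over independent linear forms. We have $\Lambda_p\le\Lambda_n$, and $\Lambda_n$ is additive and bounded by Lemma 2.3 (v). So Lemma 5.1 applies.

Now choose a counterexample with $c$ small, $L$ large and $m$ large, in this order. One interval $J=[a,a+e]$ serves a fixed fraction of the bad branches. Put $N=\rho^{ej_0}$, and say that level $\lfloor(a+\tau e)j_0\rfloor$ has *depth* $\tau\in[0,1]$. We can arrange that $m^c$, $\rho$, $L$ and all logarithmic factors are at most $N^\eta$. By Lemma 2.3 (iii), some cell $E_0$ of depth 0 has a set $\Omega$ of at least $N^{k-O(\eta)}$ descendants of depth 1 on these branches.

From now on only descendants of $E_0$ of depth at most 1 are considered. We use coordinates in which $E_0$ is a cube, and scale the constraints so that $\|h\|_{E_0}=1$. Call a $k$-tuple *rare* at depth $\tau$ if it lies in at most $N^\eta$ lists of that depth. A tuple which is not frequent is rare.

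Next we thin out the constraints. There are at most $N^{\lambda-2}$ patterns, where $\lambda=(k+1)(n+1)+3$. Let $j$ be the level of $E_0$, and $u=\lfloor m_j/N^\lambda\rfloor\ge1$. From each pattern class of size $r$ in $H(E_0)$ keep $\lfloor r/u\rfloor$ members. The classes which disappear contain at most $m_j/N^2$ constraints in all, and the others keep a fraction at least $1/(2u)$. Consequently:

(α) a list of depth $\tau$ now has at most $N^{\lambda-\tau+O(\eta)}$ members;

(β) for a cell of depth $\tau$ on a branch leading to $\Omega$, and for its trivial partition or any test partition with ancestor $E_0$, the set $X^k\cup Y^k$ contains at least $N^{k(\lambda-\tau)-O(\eta)}$ rare tuples.

Attach to each cell of depth 1 a point of $D(H)$ in it. Let $\eta\to0$ along a sequence, and take a nonprincipal ultraproduct. Its language contains the ordered field operations, the integer part, $N$, $E_0$, all the finite sets and relations above, and the ancestor maps for rational depths. We close the language under Skolem functions and under functions counting the members of definable finite sets. It remains countable, and the ultraproduct is $\aleph_1$-saturated.

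Let $K$ be the resulting field. Define $\operatorname{ord}z$ as the standard part of $\log_N|z|$, and write $z\lesssim z'$ if $\operatorname{ord}(z/z')\le0$. Call $z$ *bounded* if $\operatorname{ord}z\le0$, and *negligible* if $\operatorname{ord}z<0$. The bounded elements modulo the negligible ones form an ordered field, the *residue field*.

For a tuple $a$ and a finite set of parameters $I$, the coarse dimension is
$$d(a\,|\,I)=\inf\{\operatorname{ord}|A|:\ a\in A,\ A\text{ definable over }I\}.$$
A *copy* of $a$ over $I$ is a tuple satisfying the same formulas over $I$. A copy of $a$ extends to a copy of any longer tuple. A definable quantity has the same sign and the same ord on all copies. We use four standard facts: the first is the additivity of coarse dimension ([8], [2]), and the others follow from saturation.

(D1) $d(a,b\,|\,I)=d(b\,|\,I)+d(a\,|\,I,b)$. Enlarging $I$ cannot increase $d$.

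(D2) A decreasing sequence of definable sets with $\operatorname{ord}|A_i|\ge r$ has, for any $I$, a common element $a$ with $d(a\,|\,I)\ge r$.

(D3) Given $a,I,I'$, there is a copy $a'$ of $a$ over $I$ which is *independent of* $I'$, that is, $d(a'\,|\,I,I')=d(a\,|\,I)$.

(D4) If an increasing sequence of definable sets covers all copies of $a$ over $I$, then one of them contains an $I$-definable set containing $a$.

Choose $E_1\in\Omega$ with $d(E_1)=k$. Let $x$ be its attached point and $E_\tau$ its ancestor of depth $\tau$. For $\tau\le\tau'$ we have $d(E_\tau|E_{\tau'})=0$. Lemma 2.3 (iii) and (D1) give
$$d(E_{\tau'}\,|\,E_\tau)=k(\tau'-\tau). \tag{2}$$
Write $\|\cdot\|_\tau$ for the norm of $E_\tau$, and $\nu_\tau(g)=\operatorname{ord}\|g\|_\tau$.

**LEMMA 5.2.** *There are a basis $e_1,\dots,e_n$ of linear forms and real numbers $\beta=\beta_1\ge\dots\ge\beta_n\ge0$ such that*
$$\nu_\tau\Big(\sum\gamma_le_l\Big)=\max_l(\operatorname{ord}\gamma_l-\beta_l\tau)\qquad(0\le\tau\le1). \tag{3}$$

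*Proof.* Take a basis orthonormal at depth 0 and orthogonal at depth 1, and put $\beta_l=-\nu_1(e_l)$. By the choice of $J$, the largest decrease of $\nu$ on wedges of $p$ forms, over any interval of depths, is $\beta_1+\dots+\beta_p$ times its length. The smallest decrease is the largest one for $n$ forms minus the largest one for $n-p$ forms.

The wedges $e_1\wedge\dots\wedge e_p$ and $e_p\wedge\dots\wedge e_n$ attain these extremes on $[0,1]$, so they decrease linearly. The Gram determinant inequality
$$\|e_p\|\,\|e_1\wedge\dots\wedge e_n\|\le\|e_1\wedge\dots\wedge e_p\|\,\|e_p\wedge\dots\wedge e_n\|$$
gives $\nu_\tau(e_p)\le-\beta_p\tau$. This proves "$\le$" in (3). Since $\nu_\tau(e_1\wedge\dots\wedge e_n)=-\tau\sum\beta_l$, Cramer's rule and Hadamard's inequality give "$\ge$". □

Let $T(I)$ be the set of points attached to the copies of $E_1$ over $I$. All constraints are nonnegative on it.

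When working at depth $\tau$, we take lengths and residues in the coordinates of $E_\tau$. For a subspace $V$ over $K$, the residues of its bounded elements form a space $\bar V$ of the same dimension. For a constraint $h$, let $\bar h$ be the residue of $\nabla h/\|h\|_\tau$. Put
$$L_\tau(I)=\text{span of the residues of }y-x,\qquad y\in T(I,E_\tau).$$

If $L_\tau(I)\subset\bar V$, then by (D4) there is one $\theta>0$ such that all these $y-x$ lie within $N^{-\theta}$ of $V$. By (D4) and the Skolem functions, some subspace of the same dimension, with the same property, is definable over $(I,E_\tau)$.

Finally, to *record* finitely many bounded vectors at depth $\tau$ with precision $\eta$ (now a positive rational) is to round their coordinates to multiples of $N^{-\eta}$. The resulting tuple $\ell$ has $d(\ell\,|\,E_\tau)=O(\eta)$.

## 6. BASES AND SMALL CONSTRAINTS

For rational $\sigma\in(0,1]$, a *$\sigma$-basis* is a $k$-tuple $B$ from $H(E_\sigma)$ with $d(B)=k\lambda$.

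Let $\tau\le\tau'\le\sigma$. By (2), $d(B|E_\tau)\ge k(\lambda-\tau)$, and by (α) each member contributes at most $\lambda-\tau$. Therefore, for $G\subset B$,
$$d(G\,|\,E_\tau)=|G|(\lambda-\tau),\qquad d(E_{\tau'}\,|\,G,E_\tau)=(k-|G|)(\tau'-\tau). \tag{4}$$
If $F$ is any cell of depth $\tau$ with $B\subset H(F)$, then $d(F,B)\le k\tau+k(\lambda-\tau)$. Hence
$$B\subset H(F)\ \Rightarrow\ d(F\,|\,B)=0. \tag{5}$$

Say that $I$ is *mobile* at $\tau$ if $d(E_{\tau'}|I,E_\tau)>0$ for all $\tau'>\tau$. By (4), any $k-1$ members of a $\sigma$-basis are mobile at every $\tau<\sigma$.

Say that $h$ is *small* at $(I,\tau)$, with exponent $\theta>0$, if for every $\eta>0$ there is a tuple $\ell$ with $d(\ell|E_\tau)\le\eta$ such that
$$h(y)\lesssim N^{-\theta}\|h\|_\tau\qquad\text{for all }y\in T(I,E_\tau,\ell).$$
This property survives when $I$ is enlarged.

**LEMMA 6.1.** *Let $B$ be a $\sigma$-basis and $\tau<\sigma$.*

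*(a) For $h\in B$ we have $\nu_\sigma(h)<\nu_\tau(h)$. Hence $h$ is small at $(I,\tau)$ whenever $h\in I$, and $\bar h$ then vanishes on $L_\tau(I)$.*

*(b) If $I$ is mobile at $\tau$, then not all members of $B$ are small at $(I,\tau)$.*

*Proof.* (a) Otherwise $\nu_s(h)=\nu_{s'}(h)$ for some rationals $s<s'<\sigma$. Since $h\le0$ somewhere on $\frac34E_{s'}$, some vertex $z$ of $E_{s'}$ has $h(z)\le-\frac14\|h\|_{s'}$. Let $\ell$ record $z$ at depth $s$ with precision $\eta$. Take a copy $(E',z')$ of $(E_{s'},z)$ over $(B\setminus h,E_s,\ell)$, independent of $h$.

Then $h(z')<0$, so $B\subset H(E')$. But by (4), $d(E'|B)\ge s'-s-O(\eta)>0$ for small $\eta$. This contradicts (5). The remaining assertions follow because (1) gives $h\lesssim\|h\|_\sigma$ on $T(h)$.

(b) Suppose all are small, with exponent $\theta$. Choose a rational $\tau'\in(\tau,\sigma)$ with $\beta(\tau'-\tau)<\theta$. Then choose their tuples $\ell$ so small in dimension that $d(E_{\tau'}|I,E_\tau,\ell)>0$.

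Take a copy of $E_1$ over $(I,E_\tau,\ell)$, independent of $B$. Let $y$ be its point and $E'$ its ancestor of depth $\tau'$. The largest ratio of $\|\cdot\|_\tau$ to $\|\cdot\|_{E'}$ has ord $\beta(\tau'-\tau)$, as for $E_{\tau'}$. So $h(y)/\|h\|_{E'}$ is negligible for each $h\in B$. By (1), $B\subset H(E')$, again contradicting (5). □

The next lemma is the geometric heart of the proof. It compares a constraint with a copy which nearly vanishes at almost the same points.

**LEMMA 6.2.** *Let $h\in H(E_\sigma)$, with $\sigma$ rational, and let $0<\theta\le\nu_\tau(h)-\nu_\sigma(h)$.*

*(a) Let $V$ be a subspace definable over $(I,E_\tau)$ with $\dim V\le\dim L_\tau(I,h)+1$. If $y-x$ lies within $N^{-\theta}$ of $V$ for all $y\in T(I,E_\tau)$, then $h$ is small at $(I,\tau)$ with exponent $\theta$.*

*(b) Let $V$ be a subspace with $L_\tau(I)\subset L_\tau(I,h)+\bar V$. Suppose that for each copy $h'$ of $h$ over $(I,E_\tau)$ there is a bounded $a>0$ such that*
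$$|\nabla(ah'-h)(v)|\lesssim N^{-\theta}\|h\|_\tau \tag{6}$$
*for all bounded $v\in V$. Then $h$ is small at $(I,\tau)$.*

*Proof.* Normalize $\|h\|_\tau=1$. In both cases we can choose $z_1,\dots,z_p\in T(I,E_\tau,h)$ and bounded $v_1,\dots,v_r\in V$ with two properties. The vectors $z_i-x$, $v_j$ have independent residues. Their span $W$ is within distance $\lesssim N^{-\theta}$ of $y-x$ for all $y\in T(I,E_\tau)$. In case (b) this may require decreasing $\theta$. Put $z_0=x$. By (1), $h(z_i)\lesssim N^{-\theta}$.

In case (a) we have $r\le1$, and $v_1$ can be taken from a definable orthonormal basis of $V$. For a copy $h'$, the numbers $\nabla h'(v_1)$ and $\nabla h(v_1)$ have the same sign and the same ord. If that ord is $-\infty$, or if $r=0$, take $a=1$. Otherwise take $a=\nabla h(v_1)/\nabla h'(v_1)$. So (6) holds for the $v_j$ in both cases.

Let $\ell$ record $z_0,\dots,z_p$ with precision $\eta$. Given $x'\in T(I,E_\tau,\ell)$, extend it to a copy $(h',z_0',\dots,z_p')$ over $(I,E_\tau,\ell)$, with $z_0'=x'$. Put $g=ah'-h$. Since all constraints are nonnegative at all these points,
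$$g(z_i)\ge-h(z_i),\qquad g(z_i')\le ah'(z_i').$$
Hence $|g(z_i)|\lesssim|g(z_i)-g(z_i')|+N^{-\theta}$.

Let $A=N^{-\theta}+\max_i|g(z_i)|$. The form $\nabla g$ is bounded, and it is $\lesssim A$ on the chosen basis of $W$. The vector $z_i-z_i'$ has length $\lesssim N^{-\eta}$ and distance $\lesssim N^{-\theta}$ from $W$. Thus
$$A\lesssim A(N^{-\eta}+N^{-\theta})+N^{-\theta},$$
so $A\lesssim N^{-\theta}$. It follows that $|g(x')|\lesssim N^{-\theta}$, and therefore $h(x')=ah'(x')-g(x')\lesssim N^{-\theta}$. □

By the remarks on $L_\tau(I)$ in Section 5, part (a) has this consequence for a member $h$ of a $\sigma$-basis and $\tau<\sigma$:
$$h\text{ not small at }(I,\tau)\ \Rightarrow\ \dim L_\tau(I,h)\le\dim L_\tau(I)-2. \tag{7}$$

## 7. PROOF OF THE SPLITTING THEOREM

The proof rests on three lemmas. The first will exclude a basis from the part $X$ of a test partition. The other two will exclude a basis from the part $Y$.

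**LEMMA 7.1.** *Let $B=(S,b)$ be a 1-basis. There is a rational $\sigma\in(0,1)$ such that every $\sigma$-basis $B'$ contains an $h$ with $d(E_\sigma|S,h)=0$.*

*Proof.* If $G\subset B$ and $h\in B\setminus G$, then $h$ is not small at $(G,0)$. Otherwise all of $B$ would be small at $(B\setminus h,0)$, contrary to Lemma 6.1. Applying (7) $k-1$ times gives
$$\dim L_0(S)\le n-2(k-1)=3.$$
So there are $\theta_1>0$ and an $S$-definable subspace $V$, of dimension at most 3, such that $y-x$ lies within $N^{-\theta_1}$ of $V$ at depth 0 for all $y\in T(S)$. Choose $\sigma$ with $2\beta\sigma<\theta_1$. At any depth $\tau\le\sigma$ this distance is then at most $N^{-\beta\sigma}$.

Suppose $d(E_\sigma|S,h)>0$ for every $h\in B'$. Fix such an $h$. The function $d(E_\tau|S,h)$ is continuous in $\tau$ by (2). Let $\tau=\tau(h)<\sigma$ be its last zero. Then $(S,h)$ is mobile at $\tau$. By Lemma 6.1, $b$ is not small at $((S,h),\tau)$, so (7) gives $\dim L_\tau(S,h)\ge2$.

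Now Lemma 6.2 (a) applies with $I=S$ and $\theta=\nu_\tau(h)-\nu_\sigma(h)\le\beta\sigma$. It gives
$$h\lesssim\|h\|_\sigma\quad\text{on }T(S,E_{\tau(h)},\ell)$$
for tuples $\ell$ of arbitrarily small dimension.

Take $\tau^*<\sigma$ larger than all the $\tau(h)$, and let $I$ consist of $S$ and the cells $E_{\tau(h)}$. By Lemma 6.1 (a), every member of $B'$ is small at $(I,\tau^*)$. But $I$ is mobile at $\tau^*$ by (4). This contradicts Lemma 6.1 (b). □

**LEMMA 7.2.** *Let $h_1,h_2,h_3$ be distinct members of a $\sigma$-basis $B'$, and let each $(S,h_i)$ be a $\sigma$-basis. Then at every depth $\tau<\sigma$ the $k+2$ forms $\bar s$ $(s\in S)$, $\bar h_1,\bar h_2,\bar h_3$ are linearly independent.*

*Proof.* Let $B$ be one of the four bases, and $h\in B$. By Lemma 6.1 and (D4), there is $y\in T(B\setminus h,E_\tau)$ with $h(y)/\|h\|_\tau$ not negligible. Let $v(B,h)$ be the residue of $y-x$. On this vector $\bar h$ is positive and the other members of $B$ vanish. All our $k+2$ forms are nonnegative on it, since the corresponding constraints are nonnegative at $y$ and negligible at $x$.

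Suppose $\sum a_s\bar s+\sum a_i\bar h_i=0$. Evaluation on the three vectors $v((S,h_i),h_i)$ shows that the $a_i$ either all vanish or include both signs. If they all vanish, the vectors $v((S,h_1),s)$ show that the $a_s$ vanish too.

Otherwise, after renumbering and changing sign, $a_1>0$ and $a_2,a_3\le0$. Evaluation on $v((S,h_1),s)$ gives $a_s\ge0$ for every $s$. Then the left side is positive on $v(B',h_1)$, a contradiction. □

**LEMMA 7.3.** *Let each of $w_1,\dots,w_q$ belong to some $\sigma$-basis, and let $k$ of them form a $\sigma$-basis. If $\bar w_1,\dots,\bar w_q$ are linearly independent at every depth $\tau<\sigma$, then $q\le n-k$.*

*Proof.* By (3), there is an interval $[s_1,s_2]\subset(0,\sigma)$ with rational ends on which each $\nu_\tau(w_j)$ is linear, with slope $-\alpha_j$. These functions are convex, so Lemma 6.1 (a) gives $\alpha_j>0$. Number the constraints so that $\alpha_1\le\dots\le\alpha_q$, and scale all constraints to have norm 1 at depth $s_1$.

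Let $w_j^\circ$ be the part of $\nabla w_j$ involving the $e_l$ with $\beta_l=\alpha_j$. For $s_1<\tau<s_2$, the rest of $\nabla w_j$ is negligible relative to $\|w_j\|_\tau$. Put
$$\Phi_j=\operatorname{span}\{e_l:\beta_l<\alpha_j\}+\operatorname{span}\{w_i^\circ:i<j\},$$
and let $\Phi_{q+1}$ be the space of all forms. Then $\Phi_j\subset\Phi_{j+1}$ and $w_j^\circ\in\Phi_{j+1}$. The independence of the $\bar w_i$ with $\alpha_i=\alpha_j$ gives
$$\bar w_j\notin\bar\Phi_j\qquad(s_1<\tau<s_2). \tag{8}$$

Let $\ell_j$ record $\nabla w_j$ at depth $s_1$ with a small precision $\theta_0$. By (3):

(∗) if a constraint $w'$ has the same record $\ell_j$, then the part of $\nabla(w'-w_j)$ involving the $e_l$ with $\beta_l\ge\alpha_j$ has norm $\lesssim N^{-\theta_0}\|w_j\|_\tau$ at every depth $\tau\in[s_1,s_2]$.

Write $\varphi_I(\tau)=d(E_\tau|I)$, a nondecreasing Lipschitz function, and put $\varepsilon=1/(q+1)$. For $j=1,\dots,q+1$ we construct parameters $I$, an integer $p\ge0$, an open interval $J\subset(s_1,s_2)$ and a subspace $\Psi\subset\Phi_j$ such that:

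1) $\dim\Psi=j-1+p$;

2) the mean slope of $\varphi_I$ on $J$ exceeds $k-p-j\varepsilon$;

3) for some $\theta>0$ we have $|g(y-x)|\lesssim N^{-\theta}\|g\|_\tau$ for all $y\in T(I)$, all $\tau\in J$, and all $g\in\Psi\cup\{\nabla w_i:i<j\}$.

For $j=1$ take $I=(E_{s_1},\ell_1,\dots,\ell_q)$, $p=0$, $\Psi=0$ and $J=(s_1,s_2)$. Condition 2) holds if $\theta_0$ is small.

Assume the data constructed for some $j\le q$. The set $A\subset J$ on which $\varphi_I'>k-p-j\varepsilon$ has positive measure. By the Lebesgue density theorem, it has relative measure greater than $1/(1+\varepsilon)$ in some $[a,b]\subset J$ with rational ends.

Let $w$ be a copy of $w_j$ over $(E_b,\ell_j)$, independent of $I$. Then $w\in H(E_b)$. By (D1) and (4),
$$d(E_b|I,E_a)-d(E_b|I,w,E_a)=d(w|I,E_a)-d(w|I,E_b)\le d(w_j|E_a,\ell_j)-d(w_j|E_b,\ell_j)\le b-a.$$
The last step uses $d(w_j|E_\tau,\ell_j)=\lambda-\tau-d(\ell_j|E_\tau)$. So the nonnegative function $\varphi_I'-\varphi_{I,w}'$ has mean at most 1 on $[a,b]$. We can therefore choose $\tau\in A\cap(a,b)$ at which it is at most $1+\varepsilon$.

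At this depth $\nabla(w-w_j)$ is negligible relative to $\|w_j\|_\tau$. For the components with $\beta_l\ge\alpha_j$ this is (∗). A component with $\beta_l<\alpha_j$ has norm $\lesssim\|w_j\|_b$ at depth $b$, hence relative norm $\lesssim N^{-(\alpha_j-\beta_l)(b-\tau)}$ at depth $\tau$. Since $w\lesssim\|w\|_b$ on $T(w)$, it follows that $\bar w_j$ vanishes on $L_\tau(I,w)$. There are two cases.

*Case 1: some form in $\bar\Phi_j$ vanishes on $L_\tau(I,w)$ but not on $L_\tau(I)$.* By 3), this form is not in $\bar\Psi$. By (8), it spans together with $\bar\Psi$ and $\bar w_j$ a subspace of $\bar\Phi_{j+1}$ of dimension $\dim\Psi+2$, which vanishes on $L_\tau(I,w)$. Take as the new $\Psi$ a subspace of $\Phi_{j+1}$ with this residue space. Replace $I$ by $(I,w,E_\tau)$, $p$ by $p+1$, and $J$ by $(\tau,\tau+\gamma)$. For small $\gamma$, condition 2) follows from the choice of $\tau$, and 3) from (D4) and (3).

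*Case 2: there is no such form.* Let $V$ be the space of vectors annihilated by $\Phi_j$. Then $L_\tau(I)\subset L_\tau(I,w)+\bar V$. Every copy of $w$ over $(I,E_\tau)$ has the record $\ell_j$, so (∗) gives (6). By Lemma 6.2 (b), $w$ is small at $(I,\tau)$. Hence $\nabla w_j$ and $w_j^\circ$ satisfy the estimate in 3) at depth $\tau$ on $T(I,E_\tau,\ell)$, with an exponent that does not depend on how small $d(\ell|E_\tau)$ is.

Adjoin $w_j^\circ$ to $\Psi$. By (8), the estimate holds for the whole enlarged space. Keep $p$, and replace $J$ by $(\tau,\tau+\gamma)$ with $\gamma$ small. Finally, replace $I$ by $(I,E_\tau,\ell)$ with $d(\ell|E_\tau)\le\varepsilon\gamma$. Conditions 1)–3) hold again.

Consider the last stage $j=q+1$, and suppose $p\le k-1$. By 2), $\varphi_I'(\tau)>0$ for some $\tau\in J$, so $I$ is mobile there. By 3), all the $w_i$ are small at $(I,\tau)$. This contradicts Lemma 6.1 (b). Hence $p\ge k$, and $n\ge\dim\Psi\ge q+k$. □

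*Proof of Theorem 3.1.* Apply (β) to the trivial partition of $E_1$. By (D2) there is a rare tuple $B=(S,b)$ in $H(E_1)$ with $d(B|E_1)=k(\lambda-1)$. Since it is rare, $d(E_1|B)=0$. Thus $d(B)=k\lambda$, and $B$ is a 1-basis. Take $\sigma$ from Lemma 7.1.

For rational $\varepsilon>0$, let $(X_\varepsilon,Y_\varepsilon)$ be the test partition of $E_\sigma$ defined by $E_0$, $S$ and $u=\lceil N^\varepsilon\rceil$. By (β), the number of rare tuples in $X_\varepsilon^k$ or in $Y_\varepsilon^k$ has ord $k(\lambda-\sigma)$. The sets $Y_\varepsilon$ decrease as $\varepsilon\downarrow0$. So (D2) gives a rare tuple $B'$ with
$$d(B'\,|\,E_\sigma,S)=k(\lambda-\sigma),$$
which lies either in some $X_\varepsilon$ or in all the $Y_\varepsilon$. As before, $B'$ is a $\sigma$-basis. For each $h\in B'$, (2) and (4) give
$$d(E_\sigma,S,h)=k\lambda. \tag{9}$$

Suppose $B'\subset X_\varepsilon$. By (α) and double counting, the number of $k$-tuples lying in at least $N^\varepsilon$ lists of depth $\sigma$ has ord at most $k\lambda-\varepsilon$. Then (9) gives $d(E_\sigma|S,h)\ge\varepsilon$ for all $h\in B'$, contradicting Lemma 7.1.

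Suppose $B'\subset Y_\varepsilon$ for all $\varepsilon$. Then $d(E_\sigma|S,h)=0$ for all $h\in B'$, so by (9) each $(S,h)$ is a $\sigma$-basis. Since $k\ge3$, we can apply Lemma 7.2 to three members of $B'$. Lemma 7.3 then gives $k+2\le n-k=k+1$, which is absurd. □

## 8. UNBOUNDED CONSTRAINT SETS AND AN APPLICATION

**COROLLARY 8.1.** *Under the remaining hypotheses of Theorem 1.1, let $D$ be any polyhedron. In time $O(m^{\lfloor n/2\rfloor-\delta})$, for some $\delta=\delta(n,C)>0$, one can find an optimal solution of (P), or establish that $D$ is empty or that $f$ is unbounded below on $D$.*

*Proof.* Emptiness is decided by linear programming. Otherwise $D=\operatorname{conv}V+\operatorname{cone}U$, where the members of the finite sets $V,U$ have numerators and denominators $m^{O(1)}$.

If $f$ is bounded below on every ray $v+su$, $s\ge0$, with $v\in V$ and $u\in U$, then by concavity it is nondecreasing in each direction $u$. Its minimum is then attained on $V$ and is at least $-m^{C_2}$, for a constant $C_2$. Otherwise some polynomial $f(v+su)$ has negative leading coefficient and positive degree, and is below $-m^{C_2}$ at $s=m^{C_3}$.

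So it suffices to solve (P) within a cube of side $m^{C_4}$, and to compare the optimal value with $-m^{C_2}$. □

**COROLLARY 8.2.** *Fix $r\ge5$ and $C$. Given $m$ points and a box in $R^r$, with integer coordinates of absolute value at most $m^C$, a largest empty ball with centre in the box can be found in time $O(m^{\lceil r/2\rceil-\delta})$, for some $\delta=\delta(r,C)>0$.*

*Proof.* Minimize $z-\|y\|^2$, subject to $y$ lying in the box and $z\ge2\langle p,y\rangle-\|p\|^2$ for all the given points $p$. □

This is less than the worst-case size of the Voronoi diagram of the points.

*Remark 8.1.* The condition $k\ge3$ is essential to the proof, since Lemma 7.2 needs three members of a basis. We make no claim for $n=4,5$.

*Remark 8.2.* The bound on the coefficients gives both the sizes of the nets in Lemma 2.2 and the finite rates $\beta_l$ in Lemma 5.2. We do not know whether $\delta$ can be made independent of $C$, or whether the theorem extends to arbitrary real data.

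## REFERENCES

1. A. Abdelkader, D. M. Mount. *Economical Delone sets for approximating convex bodies.* Proc. SWAT 2018.
2. M. Bays, E. Breuillard. *Projective geometries arising from Elekes–Szabó problems.* Ann. Sci. Éc. Norm. Supér. 54 (2021), 627–681.
3. B. Chazelle. *An optimal convex hull algorithm in any fixed dimension.* Discrete Comput. Geom. 10 (1993), 377–409.
4. B. Chazelle, M. Sharir. *An algorithm for generalized point location and its applications.* J. Symbolic Comput. 10 (1990), 281–309.
5. K. L. Clarkson, P. W. Shor. *Applications of random sampling in computational geometry, II.* Discrete Comput. Geom. 4 (1989), 387–421.
6. J. Erickson. *New lower bounds for convex hull problems in odd dimensions.* SIAM J. Comput. 28 (1999), 1198–1214.
7. J. E. Falk, K. R. Hoffman. *A successive underestimation method for concave minimization problems.* Math. Oper. Res. 1 (1976), 251–259.
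8. E. Hrushovski. *On pseudo-finite dimensions.* Notre Dame J. Formal Logic 54 (2013), 463–495.
9. B. Kirchheim. *Rectifiable metric spaces: local structure and regularity of the Hausdorff measure.* Proc. Amer. Math. Soc. 121 (1994), 113–123.
10. C. Knauer, S. König, D. Werner. *Fixed-parameter complexity and approximability of norm maximization.* Discrete Comput. Geom. 53 (2015), 276–295.
11. J. Matoušek. *Reporting points in halfspaces.* Comput. Geom. 2 (1992), 169–186.
12. J. Matoušek. *Approximations and optimal geometric divide-and-conquer.* J. Comput. System Sci. 50 (1995), 203–208.
13. N. Megiddo. *Linear programming in linear time when the dimension is fixed.* J. ACM 31 (1984), 114–127.
14. R. Seidel. *The upper bound theorem for polytopes: an easy proof of its asymptotic version.* Comput. Geom. 5 (1995), 115–116.
15. H. Tuy. *On outer approximation methods for solving concave minimization problems.* Acta Math. Vietnam. 8, no. 2 (1983).
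16. C. Vernicos, C. Walsh. *Flag-approximability of convex bodies and volume growth of Hilbert geometries.* Ann. Sci. Éc. Norm. Supér. 54 (2021).
17. *Euclidean minimum spanning trees in three dimensions in near-linear time.* Preprint, arXiv:2612.39536, 2026.
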